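# Unavoidable Traps and the Evaluation Cost of Merit Functions for Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Descent methods for the generalized Nash equilibrium problem (GNEP) may stop at points which are not equilibria. We ask whether a better merit function or a nonmonotone strategy can prevent this. We consider linearly constrained games with smooth costs and positive definite own Hessians. A merit function may use auxiliary variables and may discard equilibria. It must depend continuously on the costs, its global minimizers must be equilibria and stay bounded with the KKT points, and each of its values must be determined by the costs near finitely many points. On a class of games given by an open connected set of Jacobians that meets the interior of the classical $P_0$ region, we show that such a function without spurious local minimizers exists only if the whole set lies in that region. Otherwise, failure occurs on a game with a unique regular solution. If the number of points is bounded, it also traps every method with bounded steps that never exceeds its initial merit value. We then drop continuity and allow a residual $\varepsilon$. For a family of strongly monotone two-player games with a fixed number $k\ge2$ of coupling constraints, a deterministic descent scheme that makes progress from every state needs $\Theta(\varepsilon^{1-k})$ evaluations in a single step, which is enough to solve the game from scratch.

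**Keywords** Generalized Nash Equilibrium Problem · Merit function · Nonmonotone strategy · Global convergence · Evaluation complexity

## 1 Introduction

This paper investigates how reliable a merit function method for generalized Nash equilibrium problems (GNEPs) can be. Such a method rewrites the game as an optimization problem and applies a descent algorithm to it; see the survey [9] for background and applications.

Fast local convergence is available under rather weak assumptions [5,6]. The global theory is less satisfactory, since it usually yields only stationary points of the merit function. Galli, Kanzow and Sciandrone [12] address this with a nonmonotone trust-region method in the style of Toint [20]. It reduces the number of failures in their 57 runs from 12 to 7, and they attribute the gain to less frequent convergence to nonoptimal stationary points. One would like to know whether a longer memory, a different merit function, or additional variables could exclude such failures altogether.

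The standard positive result is due to Dreves, Facchinei, Kanzow and Sagratella [7], following earlier work on complementarity problems such as [10]. It says that stationary points of the Fischer–Burmeister merit function are solutions if a certain matrix is $P_0$. We prove two negative results.

The first one, Theorem 2, concerns linearly constrained games whose Jacobians lie in an open connected set reaching from the interior of the $P_0$ region to its outside. On such a class, every reformulation satisfying Assumption 1 below has a spurious local minimizer for some game with a unique regular solution. The two main requirements are continuity in the data and the use of finitely many points per evaluation. If that number of points is bounded, then no nonmonotone window, not even an infinite one, lets a method with bounded steps escape. The theorem applies already to strongly monotone games with two variables and one constraint.

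For merit functions that vanish exactly on the solution set, spurious minimizers are easy to explain: a solution that disappears under a perturbation leaves a local minimizer behind. This argument does not apply to reformulations that may discard solutions, as the potential of a potential game does. In fact, our hard problems have a continuous reformulation without any spurious stationary point. The obstruction we find is that no such reformulation can be evaluated from finitely many points.

The second result, Theorem 3, needs no continuity and accepts $\varepsilon$-equilibria. It concerns an explicit family of strongly monotone games with $k\ge2$ coupling constraints. There, the cheapest deterministic descent scheme that makes progress from every state uses $\Theta(\varepsilon^{1-k})$ evaluations per step.

Impossibility theorems are known for price iterations based on local information [19] and for game dynamics [16]. They concern iterations on the original variables rather than merit functions on arbitrary extended spaces. The closest predecessor of Theorem 3 is Morioka's black-box separation of PPAD from PLS [17]; see [13] for its connection with resolution width. Our proof adapts the width method of [1,2] and the idea of encoding paths in vector fields from [14]. Chen and Deng [3] showed that an approximate Brouwer fixed point costs $\Theta(\varepsilon^{1-k})$ evaluations *in total*. Theorem 3 shows that the same order is needed for *one step*. The separation of PPAD from PLS does not explain Theorem 2, whose hard problems are one-dimensional and can be solved by bisection.

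Section 2 describes the games and the reformulations. Section 3 proves the central result for scalar equations, and Section 4 transfers it to GNEPs. Section 5 treats approximate equilibria, and Section 6 gives our conclusions. Two technical lemmas are proved in an appendix.

Notation: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $e_i$ is the $i$-th unit vector, and $v_+$ is the componentwise positive part of $v$. Smooth means $C^\infty$. A sequence of smooth functions converges if the functions and all their derivatives converge uniformly on compact sets. A matrix is $P_0$ (respectively $P$) if all its principal minors are nonnegative (respectively positive); we use the standard facts about these classes from [4].

## 2 Reformulations

### 2.1 The Games and the $P_0$ Condition

Player $\nu\in\{1,\dots,N\}$ controls the block $z^\nu$ of $z\in\mathbb R^n$ and solves

$$\min_{z^\nu}\ \theta_\nu(z^\nu,z^{-\nu})\quad\text{s.t.}\quad G^\nu z\le b^\nu ,$$

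where $\theta_\nu$ is smooth. We stack the constraints as $Gz\le b$ with $G\in\mathbb R^{m\times n}$. The matrix $G$ and the ownership of its rows are fixed. Let $E\in\mathbb R^{n\times m}$ be obtained from $G^T$ by setting to zero, in each column, the entries outside the block of the owner of that constraint. Put $f:=(\nabla_{z^\nu}\theta_\nu)_{\nu=1}^N$.

Let $\mathcal S$ be the set of $n\times n$ matrices whose diagonal blocks are symmetric and positive definite. Open sets and interiors are taken relative to $\mathcal S$. We assume that $f'(z)\in\mathcal S$ for all $z$. Then $z$ is an equilibrium if and only if there is a $\lambda$ with

$$f(z)+E\lambda=0,\qquad \lambda\ge0,\qquad w:=b-Gz\ge0,\qquad\lambda^Tw=0. \tag{1}$$

We call such a pair $(z,\lambda)$ a KKT point. For $\alpha\subseteq\{1,\dots,m\}$, let $G_\alpha$ and $E_\alpha$ consist of the corresponding rows and columns, and define

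$$J_\alpha(A):=\begin{pmatrix}A&E_\alpha\\-G_\alpha&0\end{pmatrix},\qquad D_\alpha(A):=\det J_\alpha(A).$$

In particular, $D_\emptyset(A)=\det A$. A game is *regular* if it has exactly one KKT point $(z^*,\lambda^*)$, strict complementarity holds there, and $D_\alpha(f'(z^*))\ne0$ for the active set $\alpha$. The smooth system used in [12] then has a nonsingular Jacobian at its solution, so the error bound assumed there holds.

The *$P_0$ region* is

$$\mathcal P:=\{A\in\mathcal S:\ A\text{ is nonsingular and }M(A):=GA^{-1}E\text{ is a }P_0\text{-matrix}\}.$$

With $\chi(a,c):=\sqrt{a^2+c^2}-a-c$, the Fischer–Burmeister merit function is

$$\Psi^{FB}(z,\lambda):=\tfrac12\|f(z)+E\lambda\|^2+\tfrac12\sum_{l=1}^m\chi\big(\lambda_l,(b-Gz)_l\big)^2 .$$

The following result is from [7]. We include its short proof.

**Proposition 1** *If $(z,\lambda)$ is a stationary point of $\Psi^{FB}$ and $A:=f'(z)\in\mathcal P$, then $(z,\lambda)$ is a KKT point.*

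*Proof* Let $a_l,c_l$ be the partial derivatives of $\frac12\chi^2$ at $(\lambda_l,w_l)$. Both vanish if $\chi(\lambda_l,w_l)=0$, and $a_lc_l>0$ otherwise. With $r:=f(z)+E\lambda$, stationarity means $A^Tr=G^Tc$ and $E^Tr+a=0$. Hence $a=-M(A)^Tc$. If $c\neq0$, the $P_0$ property gives an index with $c_l\ne0$ and $a_lc_l\le0$, which is impossible. Thus $c=0$, so $r=0$ and all $\chi(\lambda_l,w_l)$ vanish. □

### 2.2 General Merit Functions

For $\mathcal A\subseteq\mathcal S$, let $\mathcal C(\mathcal A)$ be the class of all games, with arbitrary $b$, that have an equilibrium and satisfy $f'(z)\in\mathcal A$ for all $z$. We write $\Gamma_l\to\Gamma$ if these games have the same $b$ and their costs converge.

A *reformulation* of $\mathcal C(\mathcal A)$ assigns to every game $\Gamma$ in the class a problem

$$\min\ \Psi_\Gamma(x)\quad\text{s.t.}\quad x=(z,y)\in\Omega .$$

Here $y$ collects finitely many auxiliary variables, the closed set $\Omega$ depends on the game only through $b$, and the following conditions hold for games in the class.

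**Assumption 1**

(a) $\Psi_\Gamma$ has a global minimizer, and the $z$-part of every global minimizer is an equilibrium.

(b) If $\Gamma_l\to\Gamma$ and the KKT points of all $\Gamma_l$ lie in a bounded set, then the global minimizers of all $\Psi_{\Gamma_l}$ lie in a bounded set.

(c) If $\Gamma_l\to\Gamma$ and $x_l\to x$ in $\Omega$, then $\Psi_{\Gamma_l}(x_l)\to\Psi_\Gamma(x)$.

(d) For all $\Gamma$ and $x\in\Omega$, there is a finite set $Z\subseteq\mathbb R^n$ such that $\Psi_{\Gamma'}(x)=\Psi_\Gamma(x)$ whenever $\Gamma'$ has the same $b$ as $\Gamma$ and the same costs in a neighbourhood of $Z$.

The reformulation has *order $q$* if one can always take $|Z|\le q$.

Part (a) does not require every equilibrium to be a minimizer. Part (d) permits cost values and derivatives of all orders, at points that depend on $x$ and $\Gamma$ in any way.

The function $\Psi^{FB}$ and the least-squares function of [12] have order one. The regularized Nikaido–Isoda function on $\{z:Gz\le b\}$, see [8], has order $N+1$. For it, $Z$ consists of $z$ and the $N$ points obtained by inserting one regularized best response, since local optimality of these responses implies global optimality. Thus exact solutions of convex subproblems are allowed.

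**Definition 1** Consider a regular game with equilibrium $z^*$, and let $\Delta>0$. A *$\Delta$-trap* is a relatively open set $U\subseteq\Omega$ such that

(i) $U$ contains a local minimizer of $\Psi_\Gamma$;

(ii) $\|z-z^*\|>\Delta$ for all $(z,y)\in U$;

(iii) every sequence $\{x_l\}\subseteq\Omega$ with $x_0\in U$ and

$$\|x_{l+1}-x_l\|\le\Delta,\qquad\Psi_\Gamma(x_l)\le\Psi_\Gamma(x_0)\qquad\text{for all }l \tag{2}$$

remains in $U$.

The second condition in (2) holds for every method that compares a new value with the maximum, or with an average, of earlier values. In particular, the method of [12] satisfies (2) with $\Delta=\Delta_{max}$ for every window length.

## 3 Failure of Global Convergence for Scalar Equations

We first study equations $\varphi(s)=0$ in one variable. A point $t$ is a *centre* of $\varphi$ if $(s-t)\varphi(s)\ge0$ for all $s$. For $R,\delta>0$, let $\mathcal H=\mathcal H(R,\delta)$ be the set of smooth functions $\varphi:\mathbb R\to\mathbb R$ that have a centre, have no zero outside $[0,R]$, and satisfy $\sup|\varphi'|<\delta$. Every centre is a zero. We call $\varphi\in\mathcal H$ *regular* if it has exactly one zero and its derivative there is positive.

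Reformulations and traps for $\mathcal H$ are defined as in Section 2.2. The function $\varphi$ takes the role of the costs, its zeros take the role of both the equilibria and the KKT points, and $\Omega$ is fixed. We write $s(x)$ for the coordinate of $x$ that replaces $z$. Fix a reformulation and put $\Psi^*(\varphi):=\min_\Omega\Psi_\varphi$.

**Lemma 1** *If $\varphi_l\to\varphi$ in $\mathcal H$, then $\Psi^*(\varphi_l)\to\Psi^*(\varphi)$. Moreover, for every centre $t$ of $\varphi\in\mathcal H$, some global minimizer $x$ of $\Psi_\varphi$ satisfies $s(x)=t$.*

*Proof* Let $x_l$ minimize $\Psi_{\varphi_l}$. By Assumption 1 (b), every subsequence has a further subsequence converging to some $x\in\Omega$. Along it, part (c) gives

$$\Psi_\varphi(x)=\lim\Psi_{\varphi_l}(x_l)\le\lim\Psi_{\varphi_l}(x')=\Psi_\varphi(x')\qquad\text{for all }x'\in\Omega .$$

So $x$ minimizes $\Psi_\varphi$, and the first statement follows.

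For the second one, take $\varphi_l(s):=\varphi(s)+(s-t)/l$. For large $l$, this function belongs to $\mathcal H$ and has $t$ as its only zero. Hence $s(x_l)=t$ by part (a), and therefore $s(x)=t$. □

The next result shows that a global minimizer lying behind an interval without zeros produces a trap.

**Lemma 2** *Let $\varphi\in\mathcal H$ have the centre $0$ and be positive on $[a,a+\Delta]$, where $a,\Delta>0$. Suppose that a global minimizer $\bar x$ of $\Psi_\varphi$ satisfies $s(\bar x)>a+\Delta$. Then, for all small $\kappa>0$, the function $\tilde\varphi(s):=\varphi(s)+\kappa s$ is regular and $\Psi_{\tilde\varphi}$ has a $\Delta$-trap.*

*Proof* For small $\kappa$, we have $\tilde\varphi\in\mathcal H$, its only zero is $0$, and $\tilde\varphi'(0)\ge\kappa$. The set $X$ of global minimizers of $\Psi_\varphi$ is compact by parts (b) and (c). Consider the compact sets

$$C:=\{x\in\Omega:\operatorname{dist}(x,X)\le1+\Delta\},$$

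$$C':=\{x\in C:\operatorname{dist}(x,X)\ge1\ \text{ or }\ s(x)\in[a,a+\Delta]\}.$$

By part (a), $C'$ does not meet $X$. Hence there is a $c>\Psi^*(\varphi)$ with $\Psi_\varphi>c$ on $C'$. By part (c) and compactness, $\Psi_{\tilde\varphi}>c$ on $C'$ and $\Psi_{\tilde\varphi}(\bar x)<c$ for small $\kappa$. Define

$$U:=\{x\in\Omega:\operatorname{dist}(x,X)<1,\ s(x)>a+\Delta,\ \Psi_{\tilde\varphi}(x)<c\}.$$

This set is relatively open and bounded, contains $\bar x$, and has property (ii).

Let $x\in U$ and $x'\in\Omega$ satisfy $\|x'-x\|\le\Delta$ and $\Psi_{\tilde\varphi}(x')<c$. Then $x'\in C\setminus C'$ and $s(x')>a$, so $x'\in U$. This gives (iii) by induction. It also shows that a minimizer of $\Psi_{\tilde\varphi}$ over the closure of $U$ belongs to $U$, which gives (i). □

We now prove the central result. If there are no traps, then suitable small bumps added to $\varphi$ must lower the optimal value. We accumulate such bumps until a single value of $\Psi$ depends on too many of them. The final counting step is the argument that bounds block sensitivity by certificate complexity [18].

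**Theorem 1** *Every reformulation of $\mathcal H(R,\delta)$ has a $\Delta$-trap for some regular $\varphi$ and some $\Delta>0$. If it has order $q$, this holds for every $\Delta>0$ with $2(q+1)^2\Delta<R$.*

*Proof* We prove both statements together, and we suppose that no trap of the asserted kind exists.

Choose a smooth nondecreasing $\varphi_0$ with zero set $[0,R]$ and $\varphi_0'\le\delta/2$. Choose numbers $R=t_0>t_1>t_2>\dots>0$. For the second statement, let $t_{r-1}-t_r=2(q+1)\Delta$ for $r\le q+1$.

We construct numbers $\eta_r>0$ and smooth functions $g_r\ge0$ with compact support in $(t_r,t_{r-1})$. This is done for all $r\ge1$ in the first case, and for $r\le q+1$ in the second. The derivatives of $g_r$ of orders $0,\dots,r$ will be bounded by $2^{-r}\delta/4$. Consequently, adding any collection of the $g_r$ to $\varphi_0$ gives a member of $\mathcal H$ with centre $0$. With $\varphi_r:=\varphi_0+g_1+\dots+g_r$, we require

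$$\Psi^*(\varphi_r)+\eta_l<\Psi^*(\varphi_r-g_l),\qquad l=1,\dots,r. \tag{3}$$

Suppose that $\varphi_{r-1}$ has been constructed. It vanishes on $[0,t_{r-1}]$, so $t_{r-1}$ is one of its centres. By Lemma 1, $\Psi_{\varphi_{r-1}}$ has a global minimizer $\bar x$ with $s(\bar x)=t_{r-1}$. Let $Z$ be the finite set given by Assumption 1 (d) for $\varphi_{r-1}$ and $\bar x$.

Choose a smooth $h\ge0$ with compact support in $(t_r,t_{r-1})\setminus Z$ that is positive on a closed interval of positive length. In the second case, $(t_r,t_{r-1})\setminus Z$ contains an open interval of length $2\Delta$, so we take this length to be $\Delta$. For small $\tau>0$, part (d) gives

$$\Psi_{\varphi_{r-1}+\tau h}(\bar x)=\Psi_{\varphi_{r-1}}(\bar x)=\Psi^*(\varphi_{r-1}).$$

If $\bar x$ were a global minimizer of $\Psi_{\varphi_{r-1}+\tau h}$, Lemma 2 would produce a trap of the excluded kind. Therefore

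$$\Psi^*(\varphi_{r-1}+\tau h)<\Psi^*(\varphi_{r-1})\qquad\text{for all small }\tau>0. \tag{4}$$

Set $g_r:=\tau h$, with $\tau$ so small that the derivative bounds hold and that (3) holds for $l<r$. The latter is possible by Lemma 1 and the induction hypothesis. By (4), some $\eta_r>0$ satisfies (3) for $l=r$. This completes the construction.

In the first case, the $\varphi_r$ converge to some $\varphi\in\mathcal H$. Lemma 1 and (3) then give

$$\Psi^*(\varphi)<\Psi^*(\varphi-g_l) \tag{5}$$

for all $l$. In the second case, $\varphi:=\varphi_{q+1}$ satisfies (5) for $l\le q+1$.

Let $x$ minimize $\Psi_\varphi$, and let $Z$ be the set from part (d) for $\varphi$ and $x$. The supports of the $g_l$ are pairwise disjoint, and in both cases there are more of them than points in $Z$. So one of them misses $Z$. For this $l$,

$$\Psi^*(\varphi-g_l)\le\Psi_{\varphi-g_l}(x)=\Psi_\varphi(x)=\Psi^*(\varphi),$$

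contradicting (5). □

Part (d) cannot be omitted. The function $\Psi_\varphi(s):=\int_0^s\varphi$ on $\Omega=\mathbb R$ satisfies (a)–(c), and all its stationary points are zeros of $\varphi$.

## 4 Application to Generalized Nash Equilibrium Problems

We now show that the scalar equations appear in $\mathcal C(\mathcal A)$ as soon as $\mathcal A$ crosses the boundary of $\mathcal P$.

Call $\alpha$ *independent* if $G_\alpha$ has full row rank and $E_\alpha$ has full column rank. The empty set is independent. If $\alpha$ is not independent, then $D_\alpha$ vanishes identically. For nonsingular $A$, the Schur complement formula gives

$$D_\alpha(A)=\det A\cdot\det M(A)_{\alpha\alpha}. \tag{6}$$

An entry $(i,j)$ is *off-block* if $z_i$ and $z_j$ belong to different players.

**Lemma 3** *Let $\alpha$ be independent, $A\in\mathcal S$, and $D_\alpha(A)=0$. Then $D_\alpha$ takes both signs at matrices obtained from $A$ by arbitrarily small changes of off-block entries.*

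*Proof* Let $(\xi,\mu)$ and $(p,p')$ be nonzero vectors in the kernels of $J_\alpha(A)$ and $J_\alpha(A)^T$, respectively. Independence implies $\xi\ne0$ and $p\ne0$.

Suppose that $\xi$ is supported in the block of one player. Then $G_\alpha\xi=0$ implies $E_\alpha^T\xi=0$, and so $\xi^TA\xi=-\xi^TE_\alpha\mu=0$. This contradicts the positive definiteness of that diagonal block. Hence there is an off-block entry $(i,j)$ with $p_i\xi_j\ne0$.

It follows that $(e_i,0)$ is not in the range of $J_\alpha(A)$ and that $(e_j,0)$ is not in the range of its transpose. Adding $\tau e_ie_j^T$ to $A$ therefore raises the rank of $J_\alpha$ by one, for every $\tau\ne0$. We repeat this with small values of $\tau$ until the rank is full. In the last step, $D_\alpha$ is a nonzero linear function of $\tau$. □

By (6) and Lemma 3,

$$\operatorname{int}\mathcal P=\{A\in\mathcal S:\ D_\emptyset(A)D_\alpha(A)>0\text{ for all independent }\alpha\}. \tag{7}$$

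**Lemma 4** *Let $\mathcal A\subseteq\mathcal S$ be open and connected, with $\mathcal A\cap\operatorname{int}\mathcal P\ne\emptyset$ and $\mathcal A\not\subseteq\mathcal P$. Then there are a matrix $A_0$, an independent set $\alpha$, a number $\delta>0$, and $B=\pm e_ie_j^T$ with $(i,j)$ off-block, such that $D_\alpha(A_0)=0$ and*

$$A_0+\tau B\in\mathcal A\quad(|\tau|<\delta),\qquad A_0+\tau B\in\operatorname{int}\mathcal P\quad(0<\tau<\delta).$$

*Proof* By connectedness, some $\bar A\in\mathcal A\setminus\operatorname{int}\mathcal P$ is the limit of matrices $A_l\in\operatorname{int}\mathcal P$. We may assume that all $\det A_l$ have the same sign $\sigma$. By (7), $\sigma D_\beta(\bar A)\ge0$ for all independent $\beta$, with equality for at least one $\beta$.

Lemma 3 gives an arbitrarily small matrix $C$, having only off-block entries, with $\sigma D_\beta(\bar A+C)<0$. Then $\sigma D_\beta(A_l+C)<0$ for large $l$. Join $A_l$ to $A_l+C$ by changing one entry at a time. For small $C$ and large $l$, this path lies in $\mathcal A$.

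Let $A_0$ be its first point at which $D_\alpha$ vanishes for some independent $\alpha$. All earlier points belong to $\operatorname{int}\mathcal P$ by (7). Take $B$ to point backwards along the segment on which $A_0$ is reached, and take $\delta$ small. □

In the next lemma, $\pm$ denotes the sign in $B$.

**Lemma 5** *In the situation of Lemma 4, let $R>0$. Then there are a vector $b$ and quadratic costs with the following property. For $\varphi\in\mathcal H(R,\delta)$, let $\Gamma_\varphi$ be obtained by adding $\pm z_i\varphi(z_j)$ to the cost of the player who controls $z_i$. Then $\Gamma_\varphi\in\mathcal C(\mathcal A)$, and its KKT points are exactly*

$$P(t):=(t\xi,\ \bar\lambda+t\mu)\qquad\text{with }\varphi(t)=0,$$

*where $\xi,\bar\lambda,\mu$ do not depend on $\varphi$ and $\xi_j=1$. If $\varphi$ is regular, then so is $\Gamma_\varphi$.*

*Proof* Let $(\xi,\mu_\alpha)\neq0$ belong to the kernel of $J_\alpha(A_0)$. Since $J_\alpha(A_0+\tau B)$ is nonsingular for $0<\tau<\delta$, we have $\xi_j\ne0$, and we normalize $\xi_j=1$. Extend $\mu_\alpha$ by zeros to $\mu\in\mathbb R^m$.

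Let $\bar\lambda$ vanish outside $\alpha$, and choose it so large on $\alpha$ that $\bar\lambda_\alpha+t\mu_\alpha>0$ for all $t\in[0,R]$. Let $b_\alpha=0$, and choose $b_l>t(G\xi)_l$ for all $l\notin\alpha$ and $t\in[0,R]$.

The diagonal blocks of $A_0$ are symmetric, so there are quadratic costs with $f(z)=A_0z-E\bar\lambda$. Since $(i,j)$ is off-block, the game $\Gamma_\varphi$ has

$$f(z)=A_0z-E\bar\lambda\pm\varphi(z_j)e_i,\qquad f'(z)=A_0+\varphi'(z_j)B\in\mathcal A .$$

For $t\in[0,R]$, the point $P(t)$ satisfies the complementarity conditions in (1) strictly, with active set $\alpha$. At this point, $f(z)+E\lambda=\pm\varphi(t)e_i$. Thus $P(t)$ is a KKT point whenever $\varphi(t)=0$.

For the converse, let $t\in[0,R]$ and $0<\tau<\delta$. Write $\Gamma^{t,\tau}$ for the game belonging to the function $s\mapsto\tau(s-t)$. We claim that $P(t)$ is its only KKT point. This is a known property of $P_0$-matrices, cf. [15], which can be seen as follows.

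Eliminating $z$ gives a linear complementarity problem $0\le\lambda\perp M\lambda+c\ge0$ with the $P_0$-matrix $M=M(A_0+\tau B)$. Its solution $\bar\lambda+t\mu$ is strictly complementary, and $M_{\alpha\alpha}$ is nonsingular by (6). Any solution $\lambda'$ also solves the problem with data $(M+\kappa I,\ c-\kappa\lambda')$. For $\kappa>0$, this problem has a $P$-matrix and hence only one solution. By the implicit function theorem, it also has a solution that tends to $\bar\lambda+t\mu$ as $\kappa\downarrow0$. So $\lambda'=\bar\lambda+t\mu$, which proves the claim.

Now let $(z,\lambda)$ be a KKT point of $\Gamma_\varphi$, and put $s:=z_j$. Suppose that $\varphi(s)\ne0$, and let $t$ be a centre of $\varphi$. Then $\tau:=\varphi(s)/(s-t)\in(0,\delta)$, and $(z,\lambda)$ is a KKT point of $\Gamma^{t,\tau}$. The claim gives $s=t$, a contradiction. Hence $\varphi(s)=0$ and $s\in[0,R]$. Then $(z,\lambda)$ is a KKT point of $\Gamma^{s,\delta/2}$, so it equals $P(s)$.

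Finally, if $\varphi$ is regular with zero $t$, then $0<\varphi'(t)<\delta$. Hence $D_\alpha(A_0+\varphi'(t)B)\ne0$, and $\Gamma_\varphi$ is regular. □

We can now state the first main result.

**Theorem 2** *Let $\mathcal A\subseteq\mathcal S$ be open and connected, with $\mathcal A\cap\operatorname{int}\mathcal P\neq\emptyset$.*

*(a) If $\mathcal A\subseteq\mathcal P$, then every stationary point of $\Psi^{FB}$ is a KKT point, for every game in $\mathcal C(\mathcal A)$.*

*(b) If $\mathcal A\not\subseteq\mathcal P$, then every reformulation of $\mathcal C(\mathcal A)$ satisfying Assumption 1 has a $\Delta$-trap for some regular game in $\mathcal C(\mathcal A)$ and some $\Delta>0$. If the reformulation has finite order, such a game exists for every $\Delta>0$.*

*Proof* Part (a) is Proposition 1.

For (b), apply Lemmas 4 and 5. If an order $q$ and a number $\Delta$ are given, take $R>2(q+1)^2\Delta$; otherwise take $R=1$. Put $\Psi_\varphi:=\Psi_{\Gamma_\varphi}$ and $s(x):=z_j$. All games $\Gamma_\varphi$ have the same $b$, and hence the same $\Omega$.

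This defines a reformulation of $\mathcal H(R,\delta)$. Indeed, $\varphi(z_j)=0$ at every equilibrium of $\Gamma_\varphi$, and all KKT points lie in the bounded set $P([0,R])$. Also, $\varphi_l\to\varphi$ implies $\Gamma_{\varphi_l}\to\Gamma_\varphi$. This gives parts (a)–(c) of Assumption 1, and part (d) holds with the set $\{z_j:z\in Z\}$.

Theorem 1 now provides a regular $\varphi$ with a trap. The game $\Gamma_\varphi$ is regular and $\|z-z^*\|\ge|z_j-z_j^*|$, so the same set is a trap for $\Gamma_\varphi$. □

Part (b) also applies to reformulations of any larger class, for example one with nonlinear constraints, provided their restriction to $\mathcal C(\mathcal A)$ satisfies Assumption 1. Assumption 1 is needed on the whole class, including its degenerate games, although the failure occurs at a regular one.

## 5 Complexity Results

The points of a trap are far from the equilibrium, but Theorem 2 gives no lower bound on their residual. It also relies on continuity in the data. We now remove both restrictions for a concrete family of games, and determine what reliability costs.

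Let $u,v\in\mathbb R^k$ and $z=(u,v)$, and consider the two players

$$\min_u\ \tfrac12\|u\|^2\quad\text{s.t.}\quad u\ge v,\qquad\qquad\min_v\ \tfrac12\|v-u\|^2+v^T\varphi(u). \tag{8}$$

Let $\mathcal G_k$ be the family of these games in which $\varphi:\mathbb R^k\to\mathbb R^k$ is smooth, $\|\varphi'\|\le\frac12$ everywhere, and $u\mapsto u-\varphi(u)$ maps $[0,1]^k$ into itself. Here

$$f'(z)=\begin{pmatrix}I&0\\\varphi'(u)-I&I\end{pmatrix},$$

so $f$ is strongly monotone with modulus $\frac14$. The best responses are $v_+$ and $u-\varphi(u)$, and an equilibrium exists by Brouwer's theorem. We call $z$ an *$\varepsilon$-equilibrium* if

$$\operatorname{res}_\Gamma(z):=\max\{\|u-v_+\|,\ \|v-u+\varphi(u)\|\}\le\varepsilon .$$

An *evaluation* returns the values and all derivatives of the costs at one point. A *descent scheme* consists of a nonempty set $\Omega$ of states $x=(z,y)$, where $y$ is arbitrary auxiliary information, and a deterministic procedure. Given $x$, the procedure makes at most $q$ adaptively chosen evaluations and returns a number $\Psi_\Gamma(x)$ and a state $T_\Gamma(x)$.

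The scheme is *$\varepsilon$-reliable* if, for every $\Gamma\in\mathcal G_k$, the function $\Psi_\Gamma$ is bounded below and there is an $\eta>0$ such that

$$\Psi_\Gamma(T_\Gamma(x))\le\Psi_\Gamma(x)-\eta\qquad\text{for all }x\in\Omega\text{ with }\operatorname{res}_\Gamma(z)>\varepsilon. \tag{9}$$

The scheme may depend on $\varepsilon$. The number $\eta$ may be arbitrarily small, so the number of iterations is not restricted. Let $q_k(\varepsilon)$ be the least $q$ for which an $\varepsilon$-reliable scheme exists.

For the lower bound, let $k,K\ge2$ be integers, and divide $Q:=[0,K]^k$ into a set $V$ of $K^k$ closed unit *cells*. An *edge* is a facet shared by two cells, oriented in the direction of the increasing coordinate. A *flow* assigns a value in $\{-1,0,1\}$ to every edge, and a *partial flow* does so for some of the edges. In addition, one unit always leaves $Q$ through $F_0:=[0,1]^{k-1}\times\{0\}$, and nothing crosses the rest of $\partial Q$.

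A cell is *balanced* if its net outflow is zero. A partial flow is *safe* if, for every $Y\subseteq V$ with $|Y|\le|V|/2$, it extends to a flow that balances all cells of $Y$. Restrictions of safe partial flows are safe. A safe partial flow balances every cell whose edges are all assigned.

The next two lemmas are proved in the appendix.

**Lemma 6** *There is a constant $L\ge1$, depending only on $k$, with the following property. One can assign a game $\Gamma_\rho\in\mathcal G_k$ to every flow $\rho$, and a set $I(z)$ of at most $2^{k+1}k$ edges to every $z$, such that*

*(a) the result of an evaluation of $\Gamma_\rho$ at $z$ depends only on the values of $\rho$ on $I(z)$;*

*(b) if $\operatorname{res}_{\Gamma_\rho}(z)<1/(64LK)$, then some cell with all its edges in $I(z)$ is not balanced by $\rho$.*

**Lemma 7** *The empty partial flow is safe. If $p\le K^{k-1}/12$, then a safe partial flow on $p-1$ edges has a safe extension to any further edge.*

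**Theorem 3** *For every $k\ge2$, there are constants $c_k,C_k>0$ such that the following statements hold for all sufficiently small $\varepsilon>0$.*

*(a) $c_k\,\varepsilon^{1-k}\le q_k(\varepsilon)\le C_k\,\varepsilon^{1-k}$.*

*(b) Let $\Omega\subseteq\mathbb R^{2k+d}$ be nonempty, closed and convex. For $\Gamma\in\mathcal G_k$, let $\Psi_\Gamma$ be continuously differentiable near $\Omega$, with compact level sets in $\Omega$. Suppose that a deterministic procedure computes $\Psi_\Gamma(x)$ and $\nabla\Psi_\Gamma(x)$ with fewer than $c_k\varepsilon^{1-k}$ evaluations. Then, for some $\Gamma\in\mathcal G_k$, there is a stationary point $(z,y)$ of $\Psi_\Gamma$ on $\Omega$ with $\operatorname{res}_\Gamma(z)\ge\varepsilon$.*

*Proof* For fixed $k\ge2$ and a fixed Lipschitz constant, an $\varepsilon$-approximate fixed point of a Lipschitz self-map of $[0,1]^k$ can be found deterministically with $O(\varepsilon^{1-k})$ evaluations [3]. Applied to $u\mapsto u-\varphi(u)$, this gives $u\in[0,1]^k$ with $\|\varphi(u)\|\le\varepsilon$. Then $(u,u)$ is an $\varepsilon$-equilibrium. Take $\Omega=\mathbb R^{2k}$, let $T_\Gamma$ return this point, and let $\Psi_\Gamma$ be $0$ at $\varepsilon$-equilibria and $1$ elsewhere. This proves the upper bound.

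For the lower bound, consider a scheme with $q<c_k\varepsilon^{1-k}$, and put

$$K:=\lfloor1/(65L\varepsilon)\rfloor,\qquad p_0:=2^{k+1}k(q+1).$$

If $c_k$ and $\varepsilon$ are small enough, then $2p_0\le K^{k-1}/12$. We construct states $x_l=(z_l,y_l)$ and safe partial flows $\rho_l$ on at most $p_0$ edges. We start with any $x_0\in\Omega$ and the empty partial flow $\rho_{-1}$.

Given $x_l$ and $\rho_{l-1}$, first extend $\rho_{l-1}$ safely to $I(z_l)$. Then run the procedure at $x_l$. Before each evaluation, at $z$ say, extend the partial flow safely to $I(z)$; this determines the answer by Lemma 6 (a). At most $2p_0$ edges are assigned in total, so Lemma 7 permits all these extensions.

Let $\Gamma_l$ be the game of any flow extending the resulting partial flow. Let $\rho_l$ be the restriction of that partial flow to $I(z_l)$ and the sets $I(z)$ used in this run. Finally, put

$$a_l:=\Psi_{\Gamma_l}(x_l),\qquad x_{l+1}:=T_{\Gamma_l}(x_l).$$

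The flow of $\Gamma_{l+1}$ also extends $\rho_l$. Hence the run at $x_l$ is the same for $\Gamma_{l+1}$ as for $\Gamma_l$, and

$$\Psi_{\Gamma_{l+1}}(x_l)=a_l,\qquad\Psi_{\Gamma_{l+1}}\big(T_{\Gamma_{l+1}}(x_l)\big)=a_{l+1},\qquad\operatorname{res}_{\Gamma_{l+1}}(z_l)>\varepsilon. \tag{10}$$

The last inequality follows from Lemma 6 (b), because $\rho_l$ is safe and assigns all of $I(z_l)$.

There are only finitely many games $\Gamma_\rho$. If the scheme were $\varepsilon$-reliable, they would have a common $\eta>0$ in (9) and a common lower bound on $\Psi$. But (9) and (10) would give $a_{l+1}\le a_l-\eta$ for all $l$, a contradiction. This proves (a).

For (b), fix $x_0\in\Omega$ and let $a:=\max_\rho\Psi_{\Gamma_\rho}(x_0)$. Suppose that, for every $\rho$, the compact set

$$\Omega_\rho:=\{x\in\Omega:\Psi_{\Gamma_\rho}(x)\le a,\ \operatorname{res}_{\Gamma_\rho}(z)\ge\varepsilon\}$$

contains no stationary point of $\Psi:=\Psi_{\Gamma_\rho}$. Let $P_\Omega$ be the projection onto $\Omega$, and put $d_t(x):=P_\Omega(x-t\nabla\Psi(x))-x$. For $0<t\le1$, the standard projection estimates (cf. [12, Lemma 1]) give

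$$\nabla\Psi(x)^Td_t(x)\le-t\|d_1(x)\|^2,\qquad\|d_t(x)\|\le t\|\nabla\Psi(x)\| .$$

On $\Omega_\rho$, the norm $\|d_1\|$ is bounded away from zero. By uniform continuity of $\nabla\Psi$ on compact sets, there are $t,\eta>0$, common to all $\rho$, with $\Psi(x+d_t(x))\le\Psi(x)-\eta$ on $\Omega_\rho$.

Apply the above construction to $T(x):=x+d_t(x)$. We have $a_0\le a$. By (10) and induction, $a_{l+1}\le a_l-\eta$ for all $l$. This is impossible, since each of the finitely many functions $\Psi_{\Gamma_\rho}$ is bounded below. □

Theorem 3 also covers nonmonotone methods that guarantee the decrease (9) only within $W$ steps, since these steps can be combined into one map $T$. If each step uses a bounded number of evaluations, then reliability on $\mathcal G_k$ forces $W$ to be at least of order $\varepsilon^{1-k}$.

### An illustrative example

Consider two players with one variable each and the single constraint $u\ge v$ of the first player, as in (8) with $k=1$. Then $G=(-1,\ 1)$ and $E=(-1,\ 0)^T$, and

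$$M(A)=1+a\qquad\text{for }A=\begin{pmatrix}1&0\\a&1\end{pmatrix}.$$

Let $\mathcal A$ be the open convex set of matrices for which $A+A^T-\frac12I$ is positive definite. It contains the matrix with $a=0$, which lies in $\operatorname{int}\mathcal P$, and the matrix with $a=-\frac54$, which lies outside $\mathcal P$. By Theorem 2, every reformulation of these strongly monotone games that satisfies Assumption 1 has a trap.

A positive tolerance, on the other hand, is cheap on $\mathcal G_1$. On the set $\{(u,u):0\le u\le1\}$, consider the continuously differentiable function

$$\Psi(u):=e^{u/\varepsilon}\,\big(\varphi(u)\big)_+^2+e^{-u/\varepsilon}\,\big(-\varphi(u)\big)_+^2 .$$

Let $u$ be stationary, and note that $\varphi(0)\le0\le\varphi(1)$. If $\varphi(u)>0$, then $u>0$, so $\Psi'(u)\le0$ and $\varphi(u)\le-2\varepsilon\varphi'(u)\le\varepsilon$. The case $\varphi(u)<0$ is symmetric. Hence every stationary point is an $\varepsilon$-equilibrium, and one evaluation gives $\Psi$ and $\Psi'$. By Theorem 3 (b), the same guarantee on $\mathcal G_2$ costs at least $c_2/\varepsilon$ evaluations.

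## 6 Conclusions

Among open connected conditions on the Jacobian, the $P_0$ condition cannot be weakened by changing to any other merit function satisfying Assumption 1. For reformulations of finite order, nonmonotone rules satisfying (2) do not change this. They may still avoid particular stationary points, as observed in [12]. If continuity is dropped and a tolerance is allowed, then on the family (8) with $k\ge2$, one reliable deterministic descent step costs the same order of evaluations as solving the game.

The results do not exclude methods that depend on a special starting point, such as homotopy methods. They also leave room for classes that are not described by an open condition on the Jacobian. Examples are potential games, and jointly convex games, in which the players' right-hand sides coincide. It remains open which of these structured classes admit reliable merit functions, and whether randomized steps can improve the bound in Theorem 3.

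## A Proofs of Lemma 6 and Lemma 7

*Proof of Lemma 6:* We first construct a Lipschitz map $\psi_0$ from $\mathbb R^k$ into the closed unit ball.

For each direction $i$ and each $c\in\{-1,0,1\}$, fix a Lipschitz map from the unit facet with normal $e_i$ into the unit sphere. We choose it equal to $e_1$ on the relative boundary of the facet, of degree $c$ for the orientation given by $e_i$, and constant if $c=0$. On every facet of every cell, let $\psi_0$ be the translate of the map that corresponds to the flow through this facet. The degree of $\psi_0$ on the boundary of a cell is then its net outflow.

On a balanced cell, Hopf's theorem gives a continuous extension into the sphere, which can be made Lipschitz by approximation and normalization. On an unbalanced cell, take any Lipschitz extension into the ball. There are only finitely many boundary patterns, and we fix one extension for each. The Lipschitz constants therefore depend only on $k$.

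Outside $Q$, the map will not depend on $\rho$. On $\partial Q$, it has degree one and equals $e_1$ outside $F_0$. Let $\sigma$ be its restriction to $F_0$, extended by $e_1$ to the hyperplane $\mathbb R^{k-1}\times\{0\}$. For $1\le\tau\le K$, define $\beta_\tau(\zeta):=\sigma(\zeta/\tau)$ on the bottom facet of $Q$, and $\beta_\tau:=e_1$ on the rest of $\partial Q$. This homotopy is Lipschitz in $(\zeta,\tau)$, with a constant independent of $K$.

Let $\zeta_c$ be the centre of $Q$. After $Q$ is rescaled to the unit cube, $\beta_K$ is a map of degree one that does not depend on $K$. So a fixed Lipschitz homotopy in the sphere joins it to the radial map $(\zeta-\zeta_c)/\|\zeta-\zeta_c\|$. Place the two homotopies on the shells

$$K/2\le\|\zeta-\zeta_c\|_\infty\le K\qquad\text{and}\qquad K\le\|\zeta-\zeta_c\|_\infty\le3K/2,$$

using radial projection onto $\partial Q$ and parameters that are affine in $\|\zeta-\zeta_c\|_\infty$. Beyond these shells, use the radial map. The resulting $\psi_0$ has a Lipschitz constant $L\ge1$ depending only on $k$, and it has norm one outside the unbalanced cells.

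Let $\psi$ be the convolution of $\psi_0$ with a smooth probability density supported in the ball of radius $1/(4L)$. Then $\|\psi\|\le1$, $\|\psi'\|\le L$ and $\|\psi-\psi_0\|\le\frac14$. With $\mathbf 1:=(1,\dots,1)^T$, define

$$\zeta(u):=\zeta_c+8K\big(u-\tfrac12\mathbf 1\big),\qquad\varphi(u):=\frac{\psi(\zeta(u))}{16LK}.$$

Then $\|\varphi'\|\le\frac12$ and $\|\varphi\|\le\frac1{16}$. Since $\psi_0$ is radial beyond the shells,

$$\varphi_i(u)>0\ \text{ if }u_i\ge\tfrac34,\qquad\varphi_i(u)<0\ \text{ if }u_i\le\tfrac14. \tag{11}$$

Hence $u\mapsto u-\varphi(u)$ maps $[0,1]^k$ into itself, and (8) defines a game $\Gamma_\rho\in\mathcal G_k$.

Let $I(z)$ consist of the edges of all cells that meet the closed ball of radius $\frac14$ around $\zeta(u)$. There are at most $2^k$ such cells, each with at most $2k$ edges. The values of $\rho$ on these edges determine $\varphi$ near $u$, which proves (a).

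By (11) and $\|\varphi\|\le\frac1{16}$, we have $|\min\{u_i,\varphi_i(u)\}|\ge|\varphi_i(u)|$ for all $u$ and $i$. Since $\min\{u,\varphi(u)\}=u-(u-\varphi(u))_+$, it follows that

$$\|\varphi(u)\|\le\|u-v_+\|+\|v_+-(u-\varphi(u))_+\|\le2\operatorname{res}_{\Gamma_\rho}(z).$$

If the residual is less than $1/(64LK)$, then $\|\psi(\zeta(u))\|<\frac12$, and so $\|\psi_0(\zeta(u))\|<1$. Thus $\zeta(u)$ lies in an unbalanced cell, which proves (b). □

*Proof of Lemma 7:* Given $Y$ with $|Y|\le|V|/2$, send one unit along a simple path from a cell outside $Y$ to the cell containing $F_0$. This balances all cells of $Y$, so the empty partial flow is safe.

For $S\subseteq V$, let $\partial S$ be the set of edges between $S$ and $V\setminus S$. We need the standard estimate

$$|S|\le K\,|\partial S|\qquad\text{if }|S|\le|V|/2. \tag{12}$$

To see this, join every ordered pair of cells by the path that corrects the coordinates one after another. Each edge lies on at most $K^{k+1}/2$ of these paths. At least $|S|K^k/2$ paths start in $S$ and end outside $S$, and each of them uses an edge of $\partial S$. This gives (12).

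Let $\rho$ be safe on $p-1$ edges, and let $e$ be a further edge. For $c\in\{-1,0,1\}$, let $\rho^c$ be the extension of $\rho$ with value $c$ on $e$. Suppose that none of these is safe. Then, for each $c$, there is a set $Y_c$ with $|Y_c|\le|V|/2$ that no extension of $\rho^c$ balances.

Contract $V\setminus Y_c$ to one vertex, and regard the unassigned edges as having capacity one in both directions. The feasibility theorem for flows [11], together with the integrality of network flows, gives a set $S_c\subseteq Y_c$ with the following property: the net outflow from $S_c$ through $F_0$ and the assigned edges is larger in absolute value than the number of unassigned edges in $\partial S_c$. In particular, no extension of $\rho^c$ balances all cells of $S_c$.

This net outflow is at most $p+1$ in absolute value. So $\partial S_c$ has at most $p$ unassigned edges and at most $2p$ edges altogether. By (12), $|S_c|\le2pK\le|V|/6$.

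The union of the three sets $S_c$ therefore has at most $|V|/2$ cells. Since $\rho$ is safe, some flow extending $\rho$ balances all of them. If $c$ is its value on $e$, then it extends $\rho^c$ and balances $S_c$, a contradiction. □
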